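\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,times}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{C_{\chi^2}}
\newcommand{\leln}{\le_{\mathrm{ln}}}
\DeclareMathOperator{\BP}{BP}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Assortative broadcasting on arbitrary hypertrees\\ and optimal non-reconstruction bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary broadcasting with strength $\lambda$ on $r$-uniform hypertrees, the local model of the two-community hypergraph stochastic block model. For regular and Poisson hypertrees of large degree, Gu and Pandey showed that the Kesten-Stigum (KS) threshold is tight when $r\le6$, and found the limiting threshold when $r\ge7$. They also showed that, at or below KS, leaf observations of $\chi^2$-capacity at most some $\epsilon(r)>0$ do not allow reconstruction.

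We determine how far these three results extend. For $r\le6$ and $0<\lambda<1$, and also for small negative $\lambda$, reconstruction on an \emph{arbitrary} locally finite hypertree is possible if and only if an explicit effective resistance is finite. This includes the critical case. For $r\ge7$ and $\lambda>0$, the limiting large degree threshold is a lower bound on every hypertree, with no error term, and no larger constant has this property. For $r\ge7$ we identify the best $\epsilon(r)$ exactly among assortative models, and we show that it is $(6+o(1))/r^2$ when both signs of $\lambda$ are allowed.

The proofs replace Gaussian approximation by a comparison with Gaussian channels that is valid at every degree. We also prove that for $r\ge5$ and small $|\lambda|$, no non-trivial subadditive $f$-information contracts at the KS rate.
\end{abstract}

\section{Introduction}

\subsection{Reconstruction on arbitrary hypertrees}
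Broadcasting on hypertrees (BOHT) describes the labels near a typical vertex of the hypergraph stochastic block model (HSBM). Fix $r\ge2$, put $m=r-1$, and let $\lambda\in[-\frac1{2^m-1},1]$. A \emph{hypertree} $T$ is grown from a root $\rho$ by giving each vertex finitely many downward hyperedges, possibly none. Each of these consists of the vertex and $m$ new children. We write $|v|$ for the depth of $v$ and $L_k$ for the set of vertices of depth $k$.

The root receives a uniform label $\sigma_\rho\in\{\pm1\}$. Independently in each hyperedge, the labels of the children are drawn from the label $\sigma$ of the parent through the channel
\[
B_{r,\lambda}(y_1,\dots,y_m\mid\sigma)=\frac{1-\lambda}{2^m}+\lambda\,\mathbf 1\{y_1=\dots=y_m=\sigma\}.
\]
The model is \emph{assortative} if $\lambda>0$. Let $M_k$ be the channel $\sigma_\rho\mapsto\sigma_{L_k}$. Its $\chi^2$-capacity is $\Cc(M_k)=\E\big[\E[\sigma_\rho\mid\sigma_{L_k}]^2\big]$, and \emph{reconstruction is possible} if this does not tend to zero. In a Galton-Watson hypertree, the numbers of downward hyperedges are i.i.d.\ with a law $D$ of finite mean $d$, and the hypertree is part of the output of $M_k$. The Kesten-Stigum (KS) threshold is then $md\lambda^2=1$.

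For $r=2$ the problem is understood on every tree. The threshold was located in \cite{BRZ95} for regular trees and in \cite{EKPS00} for general trees, and \cite{PP10} decided the critical case by a capacity criterion. For $r\ge3$, most results concern Galton-Watson hypertrees. Gu and Polyanskiy \cite{GPo23} proved that KS is tight for assortative models with $r\le4$, and for all $r$ when $\lambda\ge\frac15$. Their contraction method also has a version for fixed hypertrees. Gu and Pandey \cite[Theorem 5]{GPa24} proved tightness for $r\le6$ on regular and Poisson hypertrees of large degree. With computer assistance, Gu \cite{Gu26} recently proved tightness on Poisson hypertrees for $r\le4$, for $r=5$ and $\lambda\ge-\frac1{18}$, and for $r=6$ and $\lambda\ge\frac1{46}$.

Our first result removes all assumptions on the hypertree from the theorem of Gu and Pandey. Join each vertex $v\ne\rho$ to its parent by a resistor of resistance $\lambda^{-2|v|}$. Let $R_k$ be the effective resistance between $\rho$ and $L_k$, with $R_k=\infty$ if $L_k$ is empty, and let $R_\infty=\lim_kR_k$.

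\begin{theorem}[Resistance criterion]\label{thm:cap}
There is an absolute constant $\lambda_0>0$ with the following property. Let $0<|\lambda|<1$, and suppose that either $r\le6$ and $\lambda\ge-\lambda_0$, or $r$ is arbitrary and $\lambda\ge\frac15$. Then there is $K=K(\lambda)$ such that, for every hypertree and every $k\ge1$,
\begin{equation}\label{eq:cap}
\frac{|\lambda|}{1+R_k}\le\Cc(M_k)\le\frac K{R_k}.
\end{equation}
In particular, reconstruction is possible if and only if $R_\infty<\infty$.
\end{theorem}

A \emph{cutset} is a finite set of vertices that meets every infinite downward path from $\rho$. The branching number $\br(T)$ of an infinite hypertree is the supremum of those $t>0$ for which $\sum_{v\in\Pi}t^{-|v|}$ is bounded away from zero over cutsets $\Pi$. The $d$-regular hypertree has branching number $md$. The resistance $R_\infty$ is finite when $\br(T)\lambda^2>1$ and infinite when $\br(T)\lambda^2<1$ \cite[Chapter 3]{LP16}. So in the range of Theorem~\ref{thm:cap}, KS is tight on every hypertree, and the theorem also says what happens at equality. For example, on a spherically symmetric hypertree with $|L_k|\asymp k^\alpha\lambda^{-2k}$, reconstruction is possible exactly when $\alpha>1$. To our knowledge, such a criterion was not known for any $r\ge3$.

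\begin{corollary}[Arbitrary offspring distributions]\label{cor:gw}
Let $(r,\lambda)$ be as in Theorem~\ref{thm:cap}. On every Galton-Watson hypertree with $md\lambda^2\le1$, we have $\Cc(M_k)\le K/k$.
\end{corollary}

For Poisson hypertrees this covers the interval of positive $\lambda$ left between \cite{GPa24} and \cite{Gu26} when $r=6$. Non-reconstruction on the Poisson hypertree rules out weak recovery in the HSBM with the same $(r,d,\lambda)$ \cite[Theorem 5.15]{Gu23}, so the corollary transfers to that model.

For $r\ge7$ and small $\lambda$, KS is not tight \cite{GPo23}, and one can ask how far below it a well-chosen hypertree can go. With $Z$ a standard normal variable, define
\begin{equation}\label{eq:defs}
g(s)=\E\tanh(s+\sqrt sZ),\qquad
\varphi_r(x)=\frac1m\sum_{i\text{ odd}}\binom mi x^i,\qquad
\kappa_r=\inf_{0<x<1}\frac{g^{-1}(x)}{\varphi_r(x)}.
\end{equation}
In the notation of \cite{GPa24}, $\kappa_r=(r-1)w^*(r)$. Their Theorem 8 states that, for $r\ge7$, $\delta>0$ and $d\ge d_0(r,\delta)$, reconstruction on regular and Poisson hypertrees is possible if $md\lambda^2\ge\kappa_r+\delta$ and impossible if $md\lambda^2\le\kappa_r-\delta$. Our second result shows that in the assortative case no choice of degrees or geometry does better than this limit.

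\begin{theorem}[Optimal lower bound for $r\ge7$]\label{thm:br}
Let $r\ge7$. Then $\kappa_r<1$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\lambda\in(0,1]$ and every infinite hypertree with $\br(T)\lambda^2<\kappa_r$, reconstruction is impossible.
\item For every $w\in(\kappa_r,1)$ there are $\lambda>0$ and two hypertrees, both with $\br(T)\lambda^2=w$, such that reconstruction is possible on one and impossible on the other.
\end{enumerate}
\end{theorem}

\subsection{Robust reconstruction and information measures}
In robust reconstruction \cite{JM04}, the labels at depth $k$ are seen through independent copies of a noisy channel $P$. We take $P$ to be a binary memoryless symmetric (BMS) channel. On a Galton-Watson hypertree, the channel from the root to these observations is $\BP^k(P)$, where
\[
\BP(P)=\E_{N\sim D}\big(P^{\times m}\circ B_{r,\lambda}\big)^{\star N}.
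\]
The notation is recalled in Section~\ref{sec:prelim}. For $r\ge3$, \cite[Theorem 7]{GPa24} gives an unspecified $\epsilon(r)>0$ such that $\Cc(P)\le\epsilon(r)$ implies $\Cc(\BP^k(P))\to0$ on all regular and Poisson hypertrees with $md\lambda^2\le1$. Explicit parameters for small $r$ appear in \cite{Gu26}. Our third result finds the best parameter for $r\ge7$. Put
\[
x^*_r=\inf\{x\in(0,1]:g(\varphi_r(x))>x\}.
\]

\begin{theorem}[Optimal robustness parameter]\label{thm:robust}
Let $r\ge7$ and let $P$ be a BMS channel.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\in(0,1]$, $md\lambda^2\le1$ and $\Cc(P)\le x_r^*$, then $\Cc(\BP^k(P))\to0$ for every offspring distribution.
\item If $\Cc(P)>x_r^*$, then $\inf_k\Cc(\BP^k(P))>0$ on regular and Poisson hypertrees with $d$ large enough and $\lambda=(md)^{-1/2}$.
\item We have $x_r^*=(6+o(1))/r^2$ as $r\to\infty$. For fixed $t<6$ and $r$ large enough, statement (i) also holds for all $\lambda\in[-\frac1{2^m-1},0)$, with $t/r^2$ in place of $x^*_r$.
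\end{enumerate}
Consequently the supremum of the valid choices of $\epsilon(r)$ in \cite[Theorem 7]{GPa24} is $(6+o(1))/r^2$.
\end{theorem}

Table~\ref{tab} compares these results with those of \cite{GPa24}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
 & \cite{GPa24} (regular or Poisson) & this paper\\\hline
KS tight, $r\le6$ & large $d$ & every hypertree, $-\lambda_0\le\lambda<1$\\
lower bound $\kappa_r$, $r\ge7$ & as $d\to\infty$ & every hypertree, $\lambda>0$\\
robustness parameter, $r\ge7$ & some $\epsilon(r)>0$ & $x_r^*$ for $\lambda>0$; $(6+o(1))/r^2$ overall\\\hline
\end{tabular}
\caption{Non-reconstruction results for the BOHT model.}\label{tab}
\end{table}

Gu and Pandey also ask whether a better information measure would let strong data processing inequalities (SDPIs) prove further tight results. That method needs a measure which is subadditive over the hyperedges at a vertex, and which a hyperedge multiplies by at most $m\lambda^2$. The symmetric KL information has both properties for assortative models with $r\le4$ \cite{GPo23}. We show that $f$-informations cannot go further. On BMS channels with uniform input, every $f$-information has the form $C_F(P)=\E F(\theta_P)$, where $\theta_P$ is the absolute value of the posterior mean, $F$ is non-decreasing, and $F(0)=0$.

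\begin{theorem}[Limit of the SDPI method]\label{thm:barrier}
For each $r\ge5$ there is $\lambda_1(r)>0$ such that the following holds when $0<|\lambda|\le\lambda_1(r)$. Let $F:[0,1)\to[0,\infty)$ be non-decreasing with $F(0)=0$; it may depend on $r$ and $\lambda$. Suppose that
\[
C_F(P\star P')\le C_F(P)+C_F(P'),\qquad
C_F(P^{\times m}\circ B_{r,\lambda})\le1.02\,m\lambda^2\,C_F(P)
\]
for all BMS channels $P,P'$ with finitely many outputs and positive transition probabilities. Then $F\equiv0$.
\end{theorem}

We now outline the method. The proof in \cite{GPa24} follows Sly \cite{Sly11}: a central limit theorem shows that the information becomes small, and a Taylor expansion shows that it then vanishes. We use channel comparison instead. At a hyperedge we replace the inputs by erasure channels, following \cite{RP19,GRP20,GPo23}. At a vertex, a second comparison with erasure channels improves on subadditivity by a quadratic term, as observed in \cite{Gu26}. For $r=6$ and small $\lambda$ this improvement is not enough.

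The additional ingredient is that every BMS channel $P$ is dominated, in the less-noisy order, by the Gaussian channel with signal-to-noise ratio $\frac14\chi^2(P_+\|P_-)$. Gaussian channels combine by adding these ratios, so the function $g$ of the large degree limit becomes an upper bound at every vertex. The price is a factor $(1-\lambda^2)^{-1}$ on very weak inputs, which by itself would spoil the threshold. In that regime the erasure comparison is exact to first order, and we show that the two comparisons together cover all cases. No numerical integration is needed.

\subsection{Organization}
Section~\ref{sec:boht} develops the comparison inequalities and proves Theorem~\ref{thm:cap} and Corollary~\ref{cor:gw}. Section~\ref{sec:ext} proves Theorem~\ref{thm:br} and Theorem~\ref{thm:robust}(i),(ii). Appendix~\ref{app:lemmas} contains the elementary estimates used in those sections. Appendix~\ref{app:rest} proves Theorem~\ref{thm:robust}(iii) and Theorem~\ref{thm:barrier}. Appendix~\ref{app:disc} discusses what remains open.

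\section{Reconstruction on hypertrees}\label{sec:boht}

\subsection{Preliminaries}\label{sec:prelim}
A channel $P$ with input $\pm1$ is BMS if an involution of its output space exchanges the two output laws $P_+$ and $P_-$. Let $\theta_P$ be the absolute value of the posterior mean of a uniform input, so that $\Cc(P)=\E\theta_P^2$. The channel is equivalent to a mixture of binary symmetric channels (BSCs) with observed bias $\theta_P$. The product $P\times P'$ acts on two inputs, and $P\star P'$ makes conditionally independent observations of one input. In a mixture of channels the index is observed, so $\Cc$ is linear under mixtures.

Write $P\leln Q$ if $Q$ is less noisy than $P$. We use two facts about this preorder.
\begin{itemize}
\item $P\leln Q$ if and only if $\chi^2(\mu P\|\nu P)\le\chi^2(\mu Q\|\nu Q)$ for all input laws $\mu,\nu$ \cite[Theorem 1]{MP18}.
\item It is preserved by tensor products \cite[Prop.~16]{PW17} and by pre-composition, hence also by $\star$.
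\end{itemize}
For a BMS channel, define
\[
H_P(z)=\E\frac{\theta_P^2}{1-z\theta_P^2}\quad(0\le z\le1),\qquad S(P)=H_P(1)\in[0,\infty].
\]
If $\mu$ and $\nu$ have means $p$ and $q$, then $\chi^2(\mu P\|\nu P)=(p-q)^2H_P(q^2)$. Hence $P\leln Q$ if and only if $H_P\le H_Q$ on $[0,1)$, the endpoint following by monotone convergence. Both $\Cc(P)=H_P(0)$ and $S(P)=\frac14\chi^2(P_+\|P_-)$ are therefore monotone in the preorder. With $x=\Cc(P)$, Jensen's inequality and $\theta_P\le1$ give
\begin{equation}\label{eq:sandwich}
\frac x{1-zx}\le H_P(z)\le\frac x{1-z}.
\end{equation}
The upper bound says that $P\leln E_x$, where $E_x$ reveals its input with probability $x$ and erases it otherwise. These comparisons are due to \cite{RP19}.

\subsection{Gaussian comparison}
Let $G_s$ be the channel $\sigma\mapsto s\sigma+\sqrt sZ$. Then $\Cc(G_s)=g(s)$, and $G_s\star G_t$ is equivalent to $G_{s+t}$. We set $g(\infty)=1$.

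\begin{lemma}[Comparison at a vertex]\label{lem:vertex}
If $P$ is BMS and $s=S(P)<\infty$, then $P\leln G_s$. For BMS channels $Q_1,\dots,Q_N$,
\begin{align}
\Cc(Q_1\star\dots\star Q_N)&\le1-\prod_e\big(1-\Cc(Q_e)\big)\le\sum_e\Cc(Q_e),\label{eq:vE}\\
\Cc(Q_1\star\dots\star Q_N)&\le g\Big(\sum_eS(Q_e)\Big).\label{eq:vG}
\end{align}
\end{lemma}
\begin{proof}
Let $W=\theta_P^2/(1-\theta_P^2)$, so that $\E W=s$. The input and output of $G_s$ have squared correlation $s/(1+s)$, so $g(s)\ge s/(1+s)$. By concavity and Eq.~\eqref{eq:sandwich},
\[
H_P(z)=\E\frac W{1+(1-z)W}\le\frac s{1+(1-z)s}\le\frac{g(s)}{1-zg(s)}\le H_{G_s}(z).
\]
Thus $P\leln G_s$. Replacing each $Q_e$ by $G_{S(Q_e)}$ gives Eq.~\eqref{eq:vG}, and replacing it by $E_{\Cc(Q_e)}$ gives Eq.~\eqref{eq:vE}.
\end{proof}

To treat hyperedges, put $n_0=a_0=b_0=0$ and, for $1\le j\le m$,
\[
n_j=2^{j-1},\qquad a_j=\frac{n_j}{1-\lambda+\lambda n_j},\qquad
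b_j=\frac{n_j(1-\lambda+\lambda n_j)}{(1-\lambda)(1-\lambda+2\lambda n_j)},
\]
with $b_j=\infty$ if the denominator vanishes. Note that $a_1=1$ and $b_1=(1-\lambda^2)^{-1}$. For identical inputs, the first bound in the next lemma appears in \cite{GPo23}.

\begin{lemma}[Comparison at a hyperedge]\label{lem:edge}
Let $P_1,\dots,P_m$ be BMS channels, $x_i=\Cc(P_i)$, and $Q=(P_1\times\dots\times P_m)\circ B_{r,\lambda}$. Let $J$ be a sum of independent Bernoulli variables with means $x_1,\dots,x_m$. Then
\[
\Cc(Q)\le\lambda^2\,\E a_J,\qquad S(Q)\le\lambda^2\,\E b_J.
\]
Moreover, for $1\le\ell\le m$,
\begin{equation}\label{eq:amgm}
\E\binom J\ell\le\frac1m\binom m\ell\sum_ix_i^\ell,\qquad\E n_J\le\sum_i\varphi_r(x_i),
\end{equation}
with equality when the $x_i$ are all equal.
\end{lemma}
\begin{proof}
Replace each $P_i$ by $E_{x_i}$, and condition on the set of revealed children, which has size $J$. Suppose $J=j\ge1$. The posterior mean is zero unless the revealed labels agree. They agree with probability $(1-\lambda+\lambda n_j)/n_j$, and then $\theta=|\lambda|n_j/(1-\lambda+\lambda n_j)$. So $\theta^2$ has conditional mean $\lambda^2a_j$, and $\theta^2/(1-\theta^2)$ has conditional mean $\lambda^2b_j$.

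Next, $\E\binom J\ell$ is the $\ell$-th elementary symmetric polynomial in the $x_i$. Apply the AM-GM inequality to each monomial. The last bound follows from $n_j=\sum_{\ell\text{ odd}}\binom j\ell$.
\end{proof}

We need the following facts about $g$. Part (i) is standard.

\begin{lemma}[Estimates for $g$]\label{lem:g}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $g$ is an increasing concave bijection from $[0,\infty)$ to $[0,1)$. It satisfies $g(s)\le s$, and $g(s)=s-s^2+O(s^3)$ as $s\to0$.
\item For $0\le x<1$, we have $g^{-1}(x)\ge\varphi_6(x)+0.0345x^2$, where $\varphi_6(x)=x+2x^3+x^5/5$.
\item For $r\ge7$, we have $\kappa_r\le\frac{14}{15}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:g}.

\subsection{Contraction}
We divide the parameters of Theorem~\ref{thm:cap} into three cases, and attach a polynomial $h$ to each:
\[
\begin{array}{llll}
\text{(a)}& r\ge2,&\frac15\le\lambda<1,&h(x)=x;\\[3pt]
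\text{(b)}& r\le6,&\frac1{18}\le\lambda\le\frac15,&h(x)=x+x^3;\\[3pt]
\text{(c)}& r\le6,&-\lambda_0\le\lambda\le\frac1{18},\ \lambda\neq0,&h(x)=\varphi_6(x)+0.001x^2.
\end{array}
\]
The next lemma bounds a hyperedge by separate contributions from its children.

\begin{lemma}[Separating the children]\label{lem:sep}
There is $\lambda_0\in(0,\frac1{31}]$ such that, in the setting of Lemma~\ref{lem:edge} and in each of the three cases,
\begin{equation}\label{eq:sepE}
1-\Cc(Q)\ge\prod_i\big(1-\lambda^2h(x_i)\big).
\end{equation}
In case (c) we also have
\begin{equation}\label{eq:sepG}
S(Q)\le\frac{\lambda^2}{1-\lambda^2}\sum_ih(x_i).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:edge}.

Fix a hypertree and $k\ge1$. For $|v|\le k$, let $x_v$ be the $\chi^2$-capacity of the BMS channel from $\sigma_v$ to the labels of the descendants of $v$ in $L_k$. Thus $x_v=1$ on $L_k$, and $x_\rho=\Cc(M_k)$. For $|v|<k$, this channel is a $\star$-product of channels of the form treated in Lemma~\ref{lem:edge}, one for each downward hyperedge. Below, $\sum_u$ runs over all children of $v$, in all of its downward hyperedges. Define
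\[
\psi(x)=-\log(1-x),\qquad\zeta(x)=\lambda^{-2}\psi\big(\lambda^2h(x)\big),\qquad
\Psi(x)=\begin{cases}\psi(x)&\text{in cases (a), (b)},\\ \varphi_6(x)+0.02x^2&\text{in case (c)}.\end{cases}
\]
In all cases $\lambda^2h(1)<1$, so $\zeta$ is finite on $[0,1]$.

\begin{proposition}[Contraction with a quadratic gain]\label{prop:contract}
There is $c=c(\lambda)>0$ such that $\zeta(x)+cx^2\le\Psi(x)$ on $[0,1]$. For every $v$ with $|v|<k$,
\begin{equation}\label{eq:contract}
\Psi(x_v)\le\lambda^2\sum_u\zeta(x_u).
\end{equation}
\end{proposition}
\begin{proof}
In case (a), comparing power series gives $\psi(x)-\zeta(x)\ge(1-\lambda^2)x^2/2$. In the other cases we use $\psi(t)\le t+\frac{t^2}{2(1-t)}$ and $h(x)\le h(1)x$, which give
\[
\zeta(x)\le h(x)+\frac{h(1)^2}{2(\lambda^{-2}-h(1))}\,x^2.
\]
In case (b) the coefficient of $x^2$ is at most $\frac2{23}$. Since $x^3\ge(3x-1)/4$ on $[0,1]$,
\[
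\psi(x)-h(x)\ge x^2\Big(\frac12-\frac{2x}3+\frac{x^2}4+\frac{x^3}5\Big)
\ge x^2\Big(\frac9{20}-\frac{31x}{60}+\frac{x^2}4\Big)\ge\frac{11}{60}x^2,
\]
so we can take $c=\frac{11}{60}-\frac2{23}$. In case (c), $h(1)=3.201$ and $\lambda^{-2}\ge324$. The coefficient is then less than $0.016$, and we can take $c=0.003$.

Eqs.~\eqref{eq:vE} and \eqref{eq:sepE} give $\psi(x_v)\le\lambda^2\sum_u\zeta(x_u)$. This is Eq.~\eqref{eq:contract} in cases (a) and (b). It also settles case (c) when $x_v\le\frac14$, because
\[
\psi(x)-\Psi(x)\ge x^2\big(0.48-\tfrac53x\big)\ge0\qquad(0\le x\le\tfrac14).
\]

Now consider case (c) with $x=x_v\ge\frac14$. By Eqs.~\eqref{eq:vG} and \eqref{eq:sepG} and $h\le\zeta$, we have $x<1$ and
\[
(1-\lambda^2)\,g^{-1}(x)\le\lambda^2\sum_u\zeta(x_u).
\]
The function $\Psi(x)/x^2=x^{-1}+0.02+2x+x^3/5$ is convex, and is less than $4.53$ at both ends of $[\frac14,1]$. Lemma~\ref{lem:g}(ii) therefore gives
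\[
\frac{\Psi(x)}{1-\lambda^2}\le\Psi(x)+\frac{\Psi(x)}{323}\le\varphi_6(x)+\Big(0.02+\frac{4.53}{323}\Big)x^2\le g^{-1}(x).
\]
The last two displays imply Eq.~\eqref{eq:contract}.
\end{proof}

\subsection{Finishing the proof}
The passage from a concave recursion to an effective resistance follows \cite{PP10}. The lower bound uses the linear estimator of \cite{EKPS00}.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
\textbf{Upper bound.} The function $\zeta$ is convex with $\zeta(0)=0$, so $\zeta(x)\le Ax$ for $A=\zeta(1)$. Prop.~\ref{prop:contract} then gives $\Psi\ge\zeta+c\zeta^2/A^2$. On $(0,1]$ we obtain
\[
\frac1\zeta-\frac1\Psi\ge\frac c{A^2+c\zeta}\ge\frac c{A^2+cA}=:\gamma.
\]
Hence $\gamma\zeta\le\gamma\Psi/(1+\gamma\Psi)$ on $[0,1]$, with the convention $\infty/(1+\infty)=1$.

Define $\mathcal C_v=\infty$ for $v\in L_k$, and
\begin{equation}\label{eq:cond}
\mathcal C_v=\lambda^2\sum_u\frac{\mathcal C_u}{1+\mathcal C_u}\qquad(|v|<k).
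\end{equation}
The series and parallel laws show that $\mathcal C_\rho=1/R_k$. By Eq.~\eqref{eq:contract} and induction from level $k$ upward, $\gamma\Psi(x_v)\le\mathcal C_v$ for all $v$. Since $x\le\Psi(x)$, the upper bound holds with $K=1/\gamma$.

\textbf{Lower bound.} We may assume $L_k\ne\emptyset$. By Thomson's principle there is a probability measure $\mu$ on $L_k$ with $R_k=\sum_{1\le|v|\le k}\lambda^{-2|v|}\mu(v)^2$, where $\mu(v)$ is the mass at or below $v$. Let $Y=\lambda^{-k}\sum_{u\in L_k}\mu(u)\sigma_u$. Then $\E[Y\sigma_\rho]=1$.

Two distinct children of a vertex have correlation $\lambda$ if they share a hyperedge, and $\lambda^2$ otherwise. So if $u,u'\in L_k$ have their last common ancestor at depth $j$, then $|\E\sigma_u\sigma_{u'}|\le|\lambda|^{2(k-j)-1}$. Grouping pairs by this ancestor gives
\[
\E Y^2\le\frac1{|\lambda|}\sum_{0\le|v|\le k}\lambda^{-2|v|}\mu(v)^2=\frac{1+R_k}{|\lambda|}.
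\]
By the Cauchy-Schwarz inequality, $\Cc(M_k)\ge1/\E Y^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gw}]
Let $c_k=\E[1/R_k]$. Then $c_1=md\lambda^2\le1$. Eq.~\eqref{eq:cond} and Jensen's inequality give $c_{k+1}\le c_k/(1+c_k)$, so $c_k\le1/k$. Now average Eq.~\eqref{eq:cap} over the hypertree.
\end{proof}

\section{Extremality of the large degree limit}\label{sec:ext}
Throughout this section $\lambda>0$. As $\lambda\to0$, both $a_j$ and $b_j$ tend to $n_j$. The coefficient $b_1$ exceeds its limit by order $\lambda^2$, while each later $b_j$ falls below its limit by order $\lambda$. The following lemma, proved in Appendix~\ref{app:edge}, makes this quantitative.

\begin{lemma}[Coefficient estimates]\label{lem:coef}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\frac16\le\lambda\le1$, then $a_j<j$ for all $j\ge2$.
\item If $0<\lambda\le\frac16$, then $b_j<n_j$ for all $j\ge2$, and $b_2\le2-\frac45\lambda$. With $\beta=\frac{12}5\lambda$, we also have $b_j\le(1-\beta)n_j+\frac{15}{14}\beta j$ for all $j\ge0$.
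\end{enumerate}
\end{lemma}

\subsection{Arbitrary hypertrees}
\begin{proof}[Proof of Theorem~\ref{thm:br}]
Write $\kappa=\kappa_r$. By Lemma~\ref{lem:g}(iii), $\kappa\le\frac{14}{15}$.

\textbf{Part (i).} We find a bounded increasing function $\xi$ on $[0,1]$ such that $\xi(x)\ge x$ and
\begin{equation}\label{eq:xi}
\xi(x_v)\le\frac{\lambda^2}\kappa\sum_u\xi(x_u)\qquad(|v|<k).
\end{equation}
If $\lambda\ge\frac16$, take $\xi(x)=x$ and apply Eq.~\eqref{eq:vE}, Lemma~\ref{lem:edge} and Lemma~\ref{lem:coef}(i).

If $\lambda<\frac16$, take $\xi(x)=(1-\beta)\varphi_r(x)+\beta x/\kappa$. Lemma~\ref{lem:edge} and Lemma~\ref{lem:coef}(ii) give $S(Q)\le\lambda^2\sum_i\xi(x_i)$ at each hyperedge. By Eq.~\eqref{eq:vG}, $x_v<1$ and $g^{-1}(x_v)\le\lambda^2\sum_u\xi(x_u)$. Both $\kappa\varphi_r(x)$ and $x$ are at most $g^{-1}(x)$, so their convex combination $\kappa\xi(x)$ is too. This proves Eq.~\eqref{eq:xi}.

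Let $\Pi$ be a cutset. By K\"onig's lemma, only finitely many vertices are not strictly below a vertex of $\Pi$. Take $k$ larger than all of their depths. Iterating Eq.~\eqref{eq:xi} from the root down to $\Pi$ gives
\[
\Cc(M_k)\le\xi(1)\sum_{v\in\Pi}(\kappa/\lambda^2)^{-|v|}.
\]
Since $\kappa/\lambda^2>\br(T)$, the right side can be made arbitrarily small.

\textbf{Part (ii).} Let $d$ be a large integer and $\lambda=\sqrt{w/(md)}$. Reconstruction is possible on the $d$-regular hypertree by \cite[Theorem 8]{GPa24}. For the second hypertree, call the root fertile. Give every fertile vertex $md$ downward hyperedges, each with exactly one fertile child, and give the other vertices no children. Both hypertrees have branching number $md$.

The fertile vertices carry the $r=2$ model on the $md$-ary tree, where reconstruction is impossible because $md\lambda^2<1$ \cite{BRZ95}. The labels on $L_k$ depend on $\sigma_\rho$ only through the fertile labels on $L_{k-1}$. So reconstruction is impossible on the second hypertree.
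\end{proof}

\subsection{Robust reconstruction}
On a Galton-Watson hypertree, one step of belief propagation is bounded by the larger of its linearization and its large degree limit.

\begin{proposition}[Extremality]\label{prop:ext}
Let $r\ge3$ and $0<\lambda\le1$, let $D$ have mean $d>0$, and put $w=md\lambda^2$. There is a continuous function $U$ on $[0,1]$ with $U(0)=0$ such that $\Cc(\BP(P))\le U(\Cc(P))$ for every BMS channel $P$, and
\[
U(x)<\max\{wx,\ g(w\varphi_r(x))\}\qquad(0<x\le1).
\]
\end{proposition}
\begin{proof}
Let $x=\Cc(P)$, let $J$ be binomial with parameters $m$ and $x$, and put $p_j=\mathbb P[J=j]$. By Lemmas~\ref{lem:vertex} and \ref{lem:edge} and the concavity of $g$, both
\[
d\lambda^2\,\E a_J\qquad\text{and}\qquad g(d\lambda^2\,\E b_J)
\]
are upper bounds for $\Cc(\BP(P))$. If $\lambda\ge\frac16$, let $U$ be the first bound and apply Lemma~\ref{lem:coef}(i). If $\lambda<\frac16$, let $U$ be the smaller of the two. Since $\E J=mx$ and $\E n_J=m\varphi_r(x)$, it suffices to show that
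\[
\E b_J<\E n_J\qquad\text{or}\qquad\E a_J<\E J.
\]
For $x=1$ the first inequality holds, because $b_m<n_m$. For $0<x<1$, put $y=2p_2/p_1=(m-1)x/(1-x)$.

\textbf{Case $y\ge\frac{18}7\lambda$.} By Lemma~\ref{lem:coef}(ii),
\[
\E[b_J-n_J]\le p_1\frac{\lambda^2}{1-\lambda^2}-\frac45\lambda p_2<\lambda p_1\Big(\frac{36}{35}\lambda-\frac25y\Big)\le0.
\]

\textbf{Case $y<\frac{18}7\lambda$.} Here $y<\frac37$. For $j\ge1$ we have $p_{j+1}\le p_jy/(j+1)$, so $p_j\le2p_2y^{j-2}/j!$ for $j\ge2$. Also $a_j\le n_j$, and $0\le2(n_j-j)/j!\le\frac13$ for $j\ge3$. Therefore
\[
\E[a_J-J]\le p_2\Big(-\frac{2\lambda}{1+\lambda}+\frac y{3(1-y)}\Big)\le p_2\Big(-\frac{12}7\lambda+\frac32\lambda\Big)<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(i),(ii)]
The set defining $x_r^*$ is non-empty because $\kappa_r<1$. Its infimum is positive because $g(\varphi_r(x))=x-x^2+O_r(x^3)$.

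\textbf{Part (i).} We may assume $d>0$. On $(0,x_r^*]$ we have $g(\varphi_r(x))\le x$, so $U(x)<x$ there by Prop.~\ref{prop:ext}. The sequence $\Cc(\BP^k(P))$ is therefore non-increasing. Its limit $x$ satisfies $x\le U(x)$, which forces $x=0$.

\textbf{Part (ii).} Choose $x_0\in(0,\Cc(P))$ with $\delta:=g(\varphi_r(x_0))-x_0>0$. We use the Gaussian approximation \cite[Prop.~30]{GPo23}, as restated in \cite[Prop.~9]{GPa24}. For regular or Poisson offspring with $d\ge d_0(r,\delta)$ and $md\lambda^2=1$, it says that every BMS channel $P'$ satisfies
\[
\big|\Cc(\BP(P'))-g(\varphi_r(\Cc(P')))\big|\le\delta.
\]
Since $g\circ\varphi_r$ is increasing, $\Cc(P')\ge x_0$ implies $\Cc(\BP(P'))\ge x_0$. Hence $\Cc(\BP^k(P))\ge x_0$ for all $k$.
\end{proof}

\begin{thebibliography}{EKPS00}
\bibitem[BRZ95]{BRZ95} P.~Bleher, J.~Ruiz and V.~Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. \emph{J. Stat. Phys.} 79, 1995.
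\bibitem[EKPS00]{EKPS00} W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem[GPa24]{GPa24} Y.~Gu and A.~Pandey. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. \emph{COLT}, 2024. arXiv:2402.06856.
\bibitem[GPo23]{GPo23} Y.~Gu and Y.~Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. \emph{COLT}, 2023. arXiv:2303.14689.
\bibitem[GRP20]{GRP20} Y.~Gu, H.~Roozbehani and Y.~Polyanskiy. Broadcasting on trees near criticality. arXiv:2005.07801, 2020.
\bibitem[Gu23]{Gu23} Y.~Gu. \emph{Channel comparison methods and statistical problems on graphs}. PhD thesis, MIT, 2023.
\bibitem[Gu26]{Gu26} Y.~Gu. Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet. arXiv:2606.21699, 2026.
\bibitem[JM04]{JM04} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.} 32, 2004.
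\bibitem[LP16]{LP16} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[MP18]{MP18} A.~Makur and Y.~Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[PP10]{PP10} R.~Pemantle and Y.~Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.} 38, 2010.
\bibitem[PW17]{PW17} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.
\bibitem[RP19]{RP19} H.~Roozbehani and Y.~Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263, 2019.
\bibitem[Sly11]{Sly11} A.~Sly. Reconstruction for the Potts model. \emph{Ann. Probab.} 39, 2011.
\bibitem[Wal47]{Wal47} A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.
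\end{thebibliography}

\appendix

\section{Elementary estimates}\label{app:lemmas}

\subsection{The Gaussian channel}\label{app:g}
\begin{proof}[Proof of Lemma~\ref{lem:g}]
The law of $s+\sqrt sZ$ has density $e^{y-s/2}$ with respect to that of $\sqrt sZ$, and $1-\tanh y=e^{-y}\sech y$. Together with the Fourier transform of $\sech$, this gives
\begin{equation}\label{eq:grep}
1-g(s)=e^{-s/2}\,\E\sech(\sqrt sZ)=\frac12\int_{\mathbb R}e^{-s(1+\omega^2)/2}\sech\frac{\pi\omega}2\,d\omega.
\end{equation}
Use $\sech y\ge e^{-y^2/2}$ in the first expression and $\sech\le1$ in the second. For $s>0$ we get
\begin{equation}\label{eq:gb}
\frac{e^{-s/2}}{\sqrt{1+s}}\le1-g(s)\le e^{-s/2}\sqrt{\frac\pi{2s}}.
\end{equation}

\textbf{Part (i).} The last expression in Eq.~\eqref{eq:grep} is continuous and convex in $s$, and decreases strictly from $1$ to $0$. Substituting $\sech y=1-y^2/2+5y^4/24+O(y^6)$ in the middle expression gives the expansion. Concavity and $g'(0)=1$ give $g(s)\le s$.

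\textbf{Part (ii).} Let $\Lambda(s)=s+\log(1+s)$. By Eq.~\eqref{eq:gb}, $\Lambda(g^{-1}(x))\ge2\psi(x)$. Since $0<\Lambda'\le2$, it is enough to prove
\begin{equation}\label{eq:goal}
2\psi(x)-\Lambda(\varphi_6(x))\ge0.069x^2.
\end{equation}
From $e^{x+2x^3/3}\ge(1+x+\frac{x^2}2+\frac{x^3}6+\frac{x^4}{24})(1+\frac{2x^3}3)$ we obtain
\[
e^{x+2x^3/3}-1-\varphi_6(x)\ge x^2\Big(\frac12-\frac76x+\frac{17}{24}x^2\Big)\ge0,
\]
as the quadratic has discriminant $-\frac1{18}$. Thus $\Lambda(\varphi_6(x))\le\varphi_6(x)+x+\frac23x^3$. Keeping eight terms of the power series of $\psi$, we find that the left side of Eq.~\eqref{eq:goal} is at least $x^2p(x)$, where
\[
p(x)=1-2x+\frac{x^2}2+\frac{x^3}5+\frac{x^4}3+\frac{2x^5}7+\frac{x^6}4.
\]
We have $p(0.7)>0.071$, $0<p'(0.7)<0.05$, and $p''\ge1$ on $[0,1]$. Hence $p\ge0.071-0.05^2/2>0.069$ on $[0,1]$.

\textbf{Part (iii).} The coefficients $\frac1m\binom mi=\frac1i\binom{m-1}{i-1}$ are non-decreasing in $m$, so $\varphi_r$ is non-decreasing in $r$. In particular $\varphi_r(x)\ge\varphi_7(x)=x+\frac{10}3x^3+x^5$. By Eq.~\eqref{eq:gb}, $g(3)\ge1-e^{-3/2}\sqrt{\pi/6}>0.8385$. Since $\varphi_7(0.8385)>3.218>\frac{45}{14}$, we get $\kappa_r\le3/\varphi_7(g(3))\le\frac{14}{15}$.
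\end{proof}

\subsection{Hyperedge coefficients}\label{app:edge}
In this subsection we write $n$ for $n_j$.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
\textbf{Case (a).} For $j\ge1$ we claim that
\begin{equation}\label{eq:casea}
\lambda^2a_j\le\frac{j\lambda^2}{1+(j-1)\lambda^2}\le1-(1-\lambda^2)^j.
\end{equation}
The second inequality is Bernoulli's inequality for $(1+\frac{\lambda^2}{1-\lambda^2})^j$. For the first, note that
\[
j(1-\lambda+\lambda n)-n\big(1+(j-1)\lambda^2\big)=(1-\lambda)\big(n(j-1)\lambda-(n-j)\big).
\]
This vanishes for $j=1$. The ratio $\frac{n-j}{n(j-1)}$ equals $0,\frac18,\frac16,\frac{11}{64}$ for $j=2,3,4,5$, and is less than $\frac15$ for $j\ge6$. So Eq.~\eqref{eq:casea} holds for $\lambda\ge\frac15$. Now apply Lemma~\ref{lem:edge} and $\E(1-\lambda^2)^J=\prod_i(1-\lambda^2x_i)$.

\textbf{Reduction for cases (b) and (c).} Append zeros so that there are five numbers $x_i$. This does not change $J$, and lets us use Eq.~\eqref{eq:amgm} with $m=5$. Bonferroni's inequality and $h(x)\le h(1)x$ give
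\[
1-\prod_i\big(1-\lambda^2h(x_i)\big)\ge\lambda^2\sum_ih(x_i)-\lambda^4h(1)^2\,\E\binom J2.
\]
Hence Eq.~\eqref{eq:sepE} follows from
\[
\E\Big[a_J+\lambda^2h(1)^2\binom J2\Big]\le\sum_ih(x_i).
\]

\textbf{Case (b).} By Eq.~\eqref{eq:amgm}, $\sum_ih(x_i)\ge\E[J+\frac12\binom J3]$. It suffices to check that $a_j+4\lambda^2\binom j2\le j+\frac12\binom j3$ for $j\le5$. There is equality for $j\le1$. The left side is convex in $\lambda$, so we only need the two endpoints. The values of the left side, rounded up, are as follows.
\[
\begin{array}{c|cccc}
j&2&3&4&5\\\hline
\lambda=1/18&1.91&3.47&5.84&8.86\\
\lambda=1/5&1.83&2.98&4.30&5.60\\\hline
\text{right side}&2&3.5&6&10
\end{array}
\]

\textbf{Case (c).} By Eq.~\eqref{eq:amgm}, $\sum_ih(x_i)\ge\E[n_J+\frac1{2000}\binom J2]$. Also $h(1)^2<11$ and $a_1=(1-\lambda^2)b_1=n_1$. So both claims follow if, for $2\le j\le5$,
\begin{equation}\label{eq:casec}
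\max\Big\{a_j+11\lambda^2\binom j2,\ (1-\lambda^2)b_j\Big\}<n+\frac1{2000}\binom j2.
\end{equation}
Let $0\le\lambda\le\frac1{18}$. Since $n(n-1)\ge2\binom j2$ and $1+\lambda(n-1)<2$,
\[
n-a_j=\frac{\lambda n(n-1)}{1+\lambda(n-1)}\ge\lambda\binom j2\ge18\lambda^2\binom j2,\qquad
n-(1-\lambda^2)b_j=\frac{\lambda(1-\lambda)n(n-1)}{1-\lambda+2\lambda n}\ge0.
\]
This proves Eq.~\eqref{eq:casec} on $[0,\frac1{18}]$. These four strict inequalities involve functions that are continuous at $\lambda=0$. They therefore persist on $[-\lambda_0,0]$ for some absolute $\lambda_0\in(0,\frac1{31}]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
\textbf{Part (i).} The coefficient $a_j$ is non-increasing in $\lambda$, and equals $6n/(n+5)$ at $\lambda=\frac16$. This is $\frac{12}7,\frac83,\frac{48}{13},\frac{32}7$ for $j=2,3,4,5$, and is always less than $6$.

\textbf{Part (ii).} For $j\ge1$, direct computation gives
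\[
\frac{n-b_j}{\lambda n}=\frac{n\frac{1-2\lambda}{1-\lambda}-1}{1+(2n-1)\lambda}.
\]
This is decreasing in $\lambda\in(0,\frac16]$. Indeed, for $n=1$ it equals $-\lambda/(1-\lambda^2)$, and for $n\ge2$ the numerator is positive and decreasing while the denominator increases. Its value at $\lambda=\frac16$ is $\frac{12}5(1-\frac{15}{4n+10})$. Hence
\[
b_j\le(1-\beta)n+\beta\,\frac{15n}{4n+10}.
\]
For $j\ge2$ the right side is less than $n$, and for $j=2$ it equals $2-\frac45\lambda$. The last claim follows from $14n\le j(4n+10)$. This reads $14\le14$, $28\le36$ and $56\le78$ for $j=1,2,3$, and is clear for $j\ge4$.
\end{proof}

\section{Proofs of remaining results}\label{app:rest}

\subsection{Asymptotics of the robustness parameter}
\begin{proof}[Proof of Theorem~\ref{thm:robust}(iii)]
Write $x=u/r^2$ with $0<u\le7$. All error terms below are as $r\to\infty$, uniformly in $u$, $\lambda$ and $D$. We have
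\begin{equation}\label{eq:phiexp}
\varphi_r(x)=x+\frac{(m-1)(m-2)}6x^3+O(m^4x^5)=x+\Big(\frac u6+o(1)\Big)x^2.
\end{equation}
By Lemma~\ref{lem:g}(i), $g(\varphi_r(x))-x=(\frac u6-1+o(1))x^2$. Hence $r^2x_r^*\to6$.

Now let $-\frac1{2^m-1}\le\lambda<0$ and $md\lambda^2\le1$. Let $\Cc(P)=x=u/r^2$ with $0<u\le t<6$, and put $x'=\Cc(\BP(P))$. It suffices to show that $x'\le x-c_tx^2$ for some $c_t>0$ and all large $r$.

Let $J$ be binomial with parameters $m$ and $x$. For $1\le j\le m$ we have $1-\lambda+\lambda n_j\ge\frac12$, so $a_j\le2^j$ and
\begin{equation}\label{eq:tail}
\E[a_J;J\ge4]\le\sum_{j\ge4}\frac{(2mx)^j}{j!}=O(m^4x^4)=o(mx^2).
\end{equation}
For $j\le3$, both $a_j$ and $b_j$ equal $(1+O(2^{-m}))n_j$.

\textbf{Case $u\le2$.} Since $a_1=n_1$ and $\mathbb P[J\ge2]\le m^2x^2$, we have $\E a_J\le m\varphi_r(x)+o(mx^2)$. Let $q=\Cc(P^{\times m}\circ B_{r,\lambda})$. Then $q\le\lambda^2\E a_J$, and in particular $q=o(x)$. Eq.~\eqref{eq:vE} and Jensen's inequality give $1-x'\ge\E(1-q)^N\ge(1-q)^d$. So, for large $r$,
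\[
\psi(x')\le dq(1+q)\le x+\Big(\frac13+o(1)\Big)x^2\le\psi(x)-\frac{x^2}7.
\]
As $\psi'\le2$ on $[0,\frac12]$, this yields $x'\le x-x^2/14$.

\textbf{Case $2\le u\le t$.} Replace $P$ by $E_x$, and condition on the number of hyperedges and on the erasure pattern. Combine the hyperedges with at most three revealed children by Eq.~\eqref{eq:vG}, and add the others by the subadditivity in Eq.~\eqref{eq:vE}. Averaging and using the concavity of $g$, we get
\[
x'\le g\big(d\lambda^2\,\E[b_J;J\le3]\big)+d\lambda^2\,\E[a_J;J\ge4]
\le g\big((1+O(2^{-m}))\varphi_r(x)\big)+o(x^2),
\]
where the last step uses Eq.~\eqref{eq:tail}. In this case $2^{-m}=o(x)$. Eq.~\eqref{eq:phiexp} then gives $x'\le x-(1-\frac t6-o(1))x^2$.
\end{proof}

\subsection{Limit of the SDPI method}
The idea is that subadditivity of an $f$-information survives optional stopping. A sequential probability ratio test \cite{Wal47} then recovers a BSC from fewer hyperedges, on average, than contraction would permit.

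\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $P$ be the BSC with bias $a=\frac45$, and let $Q=P^{\times m}\circ B_{r,\lambda}$. For $y\in\{\pm1\}^m$,
\[
Q(y\mid\pm1)=2^{-m}\Big(1-\lambda+\lambda\prod_i(1\pm ay_i)\Big).
\]
Each output has probability $(1+O_r(|\lambda|))2^{-m}$, and its posterior mean is
\[
(1+O_r(|\lambda|))\,\lambda\sum_{|I|\text{ odd}}a^{|I|}\prod_{i\in I}y_i,
\]
where $I$ runs over subsets of $\{1,\dots,m\}$. By orthogonality of the monomials,
\begin{equation}\label{eq:Q}
\theta_Q=O_r(|\lambda|),\qquad\Cc(Q)=(1+O_r(|\lambda|))\,m\lambda^2\varphi_r(a^2).
\end{equation}

Observe a uniform sign $\sigma$ through independent copies of $Q$. Let $\ell_n$ be half the log-likelihood ratio after $n$ observations, so that the posterior mean is $\tanh\ell_n$. Let $\tau$ be the first time that $|\ell_n|\ge\artanh a=\log3$. The process $\sigma\ell_n$ is a random walk with steps of size $O_r(|\lambda|)$ and drift $\E[\theta_Q\artanh\theta_Q]\ge\Cc(Q)>0$. Hence $\E\tau<\infty$, and Wald's identity gives
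\begin{equation}\label{eq:wald}
\Cc(Q)\,\E\tau\le\E[\sigma\ell_\tau]=\E[\ell_\tau\tanh\ell_\tau]\le\tfrac45\log3+O_r(|\lambda|).
\end{equation}

Put $\theta_n=|\tanh\ell_n|$. Given the first $n$ observations, $\theta_{n+1}$ has the law of $\theta_{P'\star Q}$, where $P'$ is the BSC with bias $\theta_n$. By subadditivity, $F(\theta_n)-nC_F(Q)$ is a supermartingale started at $0$. Stop it at $\tau\wedge n$ and let $n\to\infty$. Fatou's lemma, the monotonicity of $F$ and the contraction hypothesis give
\[
F(a)\le\E F(\theta_\tau)\le C_F(Q)\,\E\tau\le1.02\,m\lambda^2\,\E\tau\cdot F(a).
\]
By Eqs.~\eqref{eq:Q} and \eqref{eq:wald}, the factor in front of $F(a)$ is at most
\[
\frac{1.02\cdot\frac45\log3}{\varphi_r(16/25)}+O_r(|\lambda|).
\]
The numerator is less than $0.897$. For $r\ge5$ the denominator is at least $\varphi_5(0.64)=0.64+0.64^3>0.902$. So for $|\lambda|$ small in terms of $r$ alone, the factor is less than $1$, and $F(a)=0$.

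Finally, suppose $F(t)=0$ for some $t\in(0,1)$. Subadditivity for two BSCs of bias $t$ gives $F(\frac{2t}{1+t^2})=0$. The iterates of $t\mapsto\frac{2t}{1+t^2}$ starting from $a$ tend to $1$, so $F\equiv0$ by monotonicity.
\end{proof}

\section{Discussions}\label{app:disc}

\subsection{The restrictions on $r$ and $\lambda$}
Neither restriction in Theorem~\ref{thm:cap} can simply be dropped. Theorem~\ref{thm:br}(ii) shows that the criterion fails for $r\ge7$ and suitable small $\lambda>0$. For $r=5,6$ and $\lambda$ near $-\frac1{2^m-1}$, it fails on Poisson hypertrees by \cite[Corollary 3]{GPa24}. We have not optimized $\lambda_0$, and the value given by our proof is small. For disassortative Poisson hypertrees with $r\le5$, the ranges in \cite{Gu26} are wider than ours.

Theorem~\ref{thm:barrier} concerns measures that are linear under mixtures of channels and that contract for all BMS inputs. The potentials of Section~\ref{sec:boht} are non-linear functions of the $\chi^2$-capacity, so they are not subject to it.

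\subsection{Further directions}
\paragraph{Disassortative models.} For $r=3,4$, KS is tight on Poisson hypertrees for every $\lambda$ \cite{Gu26}. We do not know whether the resistance criterion holds for all negative $\lambda$ in these cases, or whether some hypertree allows reconstruction below KS.

\paragraph{The best hypertree at fixed strength.} The constant $\kappa_r$ in Theorem~\ref{thm:br} is optimal among constants that do not depend on $\lambda$, and it is approached as $\lambda\to0$. For $r\ge7$ and a fixed small $\lambda>0$, the smallest branching number that allows reconstruction remains to be found.

\end{document}
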